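\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,geometry,enumitem,natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{Example}{Example}
\newtheorem{Remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbf{R}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\calR}{\mathcal{R}}
\newcommand{\calL}{\mathcal{L}}
\newcommand{\cx}{\le_{\rm cx}}
\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator{\Var}{Var}

\title{On the Complete Classes of Optimal Reinsurance Treaties for Dependent Risks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
De Finetti's problem asks for the cheapest reinsurance of $n$ risks under a bound on the risk of the retained total. For dependent risks and expected value premiums, Shyamalkumar and Wang proved existence and duality for convex risk functionals, and found the optimal treaties for the variance, CVaR and VaR. We determine the form of an optimal treaty for all lower semi-continuous risk functionals and premium principles that respect the convex order. The functionals need not be convex, and the dependence is arbitrary. An optimal treaty is always generated by a single monotone path in $[0,\infty]^{n+1}$. Under expected value premiums the path reduces to $n$ ordered deductibles. Neither class of treaties can be made smaller. For prescribed expected indemnities we construct a retained total that is least in the convex order. We also give the optimal deductibles for every continuous concave distortion, and extend the structure to VaR and related functionals.
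\end{abstract}

\section{Introduction}

An insurer with several lines of business pays for reinsurance line by line, while its capital depends on the total that it retains. It therefore has to decide how much of each aggregate loss to cede, and from which lines. In \citet{deFinetti} the risks are independent, the contracts are quota shares, and risk is measured by the variance.

For a single risk priced by its mean, the form of the answer hardly depends on the risk measure. The stop-loss contract of \citet{Arrow} gives the least retained loss in the convex order among contracts with the same premium; see \citet{HKG}. For several risks, \citet{CaiWei} and \citet{Guerra} study contracts that each depend on one risk only. The former assume positive dependence, and the latter derive optimality conditions for expected utility. \citet{AAG} let each contract depend on all the risks and on external randomness, and solve de Finetti's variance problem in that setting.

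Our starting point is \citet{SW}. Given integrable risks $\X=(X_1,\ldots,X_n)\ge0$, they minimize the loading $\sum_i\beta_i\E R_i$ over $0\le R_i\le X_i$, subject to
\[
\rho\Big(\sum_{i=1}^n(X_i-R_i)\Big)\le c .
\]
Their Theorem 1 states, for convex and weakly lower semi-continuous $\rho$, that solutions exist and also solve a penalized problem. It does not describe the solutions. These are found by three separate arguments for the variance, the conditional value at risk (CVaR) and the value at risk (VaR). For the variance, the solution is
\begin{equation}\label{SWform}
R_k=\Big(\sum_{j\ge k}X_j-d_k\Big)_+\wedge X_k,\qquad d_k=\mu+\frac{\beta_k}{2\lambda},
\end{equation}
where $\mu$ is the retained mean and $\lambda$ is the multiplier.

Theorem \ref{main} strengthens these results in three ways. First, the optimality of the form \eqref{SWform}, with suitable $d_1\le\cdots\le d_n$, holds for every lower semi-continuous $\rho$ that respects the convex order, convex or not. Second, each line may be priced by its own premium principle respecting the convex order, and the deductibles are then replaced by a monotone path. Third, both descriptions are exact: each treaty in either class is the only solution of some problem of the corresponding kind.

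The theorem rests on two dominance results. Theorem \ref{paths} is a version of the comonotone improvement theorem of \citet{LM} for shares subject to the random caps $R_i\le X_i$. Constant caps appear in \citet{Gerber} and \citet{BBL}. \citet{BL} prove comonotone improvement for feasible sets that are stable under componentwise reductions in the convex order. Our feasible set is not of that kind, since $\E(R_i\mid\sum_jX_j)$ may exceed $X_i$, and the efficient treaties are in general not comonotone. Theorem \ref{least} extends the optimality of stop-loss to $n$ dependent risks with $n$ prescribed expected indemnities. Sections 5 and 6 treat distortions and quantile-based functionals.

Several tools come from elsewhere. Sharing along a fixed monotone path is a rationing rule of \citet{Moulin}, and the link between rationing and separable convex minimization goes back to \citet{Young}. Proving an improvement theorem through a dual problem over convex functions is an idea of \citet{CDG}. The construction in Theorem \ref{least} parallels the egalitarian solutions of \citet{Fujishige} and \citet{DuttaRay}, and uses the monotonicity argument of \citet{Topkis}.

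\textbf{Notations:} The space $(\Omega,\mathcal F,\PP)$ is arbitrary, except in Section 6. Relations between random variables hold almost surely, $0\cdot\infty=0$, and $\inf\emptyset=\infty$. Let $N=\{1,\ldots,n\}$, $S_A=\sum_{i\in A}X_i$, $S=S_N$, and $T_k=\sum_{j\ge k}X_j$, with $T_{n+1}=0$. For non-negative integrable variables, $W'\cx W$ means that $\E W'=\E W$ and $\E(W'-t)_+\le\E(W-t)_+$ for all $t\ge0$. Equivalently, $\E v(W')\le\E v(W)$ for all convex $v$. A functional is \emph{cx-monotone} if it is non-decreasing for $\cx$.

\section{Optimal Reinsurance Problem - Two Complete Classes}

Let $\calR=\{\R:0\le R_i\le X_i,\ i\in N\}$ be the set of treaties, and let $Z(\R)=S-\sum_iR_i$ be the retained total. For $f,g:\calR\to(-\infty,\infty]$, the constrained and penalized problems are
\begin{align}
C(c)&:=\argmin\{f(\R):\R\in\calR,\ g(\R)\le c\},\tag{Reins-C}\label{C}\\
P(\lambda)&:=\argmin\{f(\R)+\lambda g(\R):\R\in\calR\}.\tag{Reins-P}\label{P}
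\end{align}
The main case, with premium principles $\pi_i$ and a risk functional $\rho$, is
\begin{equation}\label{fg}
f(\R)=\sum_{i=1}^n\big(\pi_i(R_i)-\E R_i\big),\qquad g(\R)=\rho(Z(\R)).
\end{equation}
Expected value premiums give $f_\beta(\R)=\sum_i\beta_i\E R_i$. We always label the lines so that $0\le\beta_1\le\cdots\le\beta_n$.

Write $\R'\preceq\R$ if $Z(\R')\cx Z(\R)$ and $R_i'\cx R_i$ for all $i$. A functional on $\calR$ is \emph{consistent} if it is non-decreasing for $\preceq$. The functionals \eqref{fg} are consistent when $\rho$ and the $\pi_i$ are cx-monotone. On an atomless space, every proper, law-invariant, quasi-convex and lower semi-continuous functional on $L^1$ is cx-monotone \citep{BKMS}. On any space, so are the variance, CVaR, and the variance, standard deviation, exponential and concave distortion premiums. Minima of such functionals are cx-monotone as well, although usually not convex.

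\medskip\noindent\textbf{Path treaties.} A \emph{path} is a continuous map $\phi=(\phi_0,\ldots,\phi_n):[0,1]\to[0,\infty]^{n+1}$ with non-decreasing coordinates such that $\phi_i(0)=0$ and $\phi_i(1)=\infty$. For $x\in[0,\infty)^n$, the intermediate value theorem gives a $\tau$ with
\begin{equation}\label{root}
\phi_0(\tau)+\sum_{i=1}^nx_i\wedge\phi_i(\tau)=\sum_{i=1}^nx_i .
\end{equation}
Each term on the left is non-decreasing in $\tau$, so
\[
y^\phi(x):=\big(\phi_0(\tau),\,x_1\wedge\phi_1(\tau),\ldots,x_n\wedge\phi_n(\tau)\big)
\]
does not depend on the choice of root. The \emph{path treaty} $\R^\phi$ has $R^\phi_i=y_i^\phi(\X)$ and retains $y^\phi_0(\X)$. In words, the retention and the $n$ limits of cover rise along $\phi$ until the loss is paid.

\medskip\noindent\textbf{Layered treaties.} Let $D=\{d:0\le d_1\le\cdots\le d_n\le\infty\}$, and put $d_0=0$ and $d_{n+1}=\infty$. For $d\in D$, the \emph{layered treaty} $\R^d$ is
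\[
R^d_k=(T_k-d_k)_+\wedge X_k=(T_k-d_k)_+-(T_{k+1}-d_k)_+,\qquad Z^d:=Z(\R^d).
\]
The intervals $I_k=[T_{k+1},T_k)$ partition $[0,S)$. Call $t\in I_k$ \emph{retained} if $t<d_k$, and \emph{ceded} otherwise. Then $R_k^d$ is the length of the ceded part of $I_k$. For $t\in I_k$ we have $T_j>t$ exactly when $j\le k$, so $t$ is retained exactly when $t<\max_j(T_j\wedge d_j)$. Hence the retained points form the interval $[0,Z^d)$, and
\begin{gather}
Z^d=\max_k(T_k\wedge d_k),\qquad \sum_{j\ge k}R_j^d=(T_k-Z^d)_+,\label{lay1}\\
\{Z^d>t\}=\{S_{\{i:\,d_i>t\}}>t\},\qquad t\ge0.\label{lay2}
\end{gather}
Every treaty satisfies $\sum_{j\ge k}R_j\ge(T_k-Z(\R))_+$. With $\beta_0=0$ and $\delta_k=\beta_k-\beta_{k-1}\ge 0$, this gives
\begin{equation}\label{abel}
\sum_k\beta_kR_k=\sum_k\delta_k\sum_{j\ge k}R_j\ \ge\ \sum_k\delta_k\big(T_k-Z(\R)\big)_+ .
\end{equation}

\begin{theorem}\label{main}
Let $f,g:\calR\to(-\infty,\infty]$ be lower semi-continuous for the $L^1$ norm. Let $\lambda\ge0$, and let $c\in\mathbb R$ be such that \eqref{C} is feasible.
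\begin{enumerate}[label=\roman*.]
\item If $f$ and $g$ are consistent, then $C(c)$ and $P(\lambda)$ each contain a path treaty.
\item If $f=f_\beta$ and $g=\rho(Z)$ with $\rho$ cx-monotone, then $C(c)$ and $P(\lambda)$ each contain a layered treaty $\R^d$, $d\in D$.
\item Neither class can be reduced. Every path treaty is the only element of $P(1)$ for some $f=\sum_i\E v_i(R_i)$ and $g=\E v_0(Z)$. Given $0<\beta_1<\cdots<\beta_n$, every layered treaty is the only element of $P(1)$ for $f=f_\beta$ and some $g=\E u(Z)$. The functions $u$ and $v_i$ are non-decreasing, convex and Lipschitz.
\item If $f$ and $g$ are convex, consistent or not, then $C(c)$ and $P(\lambda)$ are non-empty. For $\lambda>0$, the set $P(\lambda)\cap\{g=c\}$ is $C(c)$ or $\emptyset$. Suppose also that $f(\X)<\infty$, that $f(\R)>f(\mathbf 0)$ for $\R\ne\mathbf 0$, and that
\begin{equation}\label{dense}
\inf\{f(\R):g(\R)<\infty\}=f(\mathbf 0).
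\end{equation}
Then for $g(\X)<c<g(\mathbf 0)$ there is $\lambda^*>0$ with $C(c)=P(\lambda^*)\cap\{g=c\}$.
\end{enumerate}
\end{theorem}

\begin{proof}
We use Theorems \ref{paths} and \ref{least} and the lemmas of the Appendix. Their proofs do not depend on this one.

\noindent\textbf{Proof of i.:} Take a minimizing sequence for either problem. By Theorem \ref{paths}, each term can be replaced by a path treaty without increasing $f$ or $g$. By Lemma \ref{compact}, a subsequence converges in $L^1$ to a path treaty. Lower semi-continuity makes the limit feasible and optimal.

\noindent\textbf{Proof of ii.:} Given $\R$, Theorem \ref{least}(a) with $m=\E\R$ gives $d\in D$ with $Z^d\cx Z(\R)$. By the identity in \eqref{abel}, it also gives $f_\beta(\R^d)\le f_\beta(\R)$. The set $D$ is compact, and $d\mapsto\R^d$ is continuous into $L^1$ by dominated convergence. We conclude as in i.

\noindent\textbf{Proof of iii.:} For path treaties, integrate Lemma \ref{variational}(b). For $d\in D$, choose $\gamma_k\in(\beta_{k-1},\beta_k)$ for $k\le n$, and $\gamma_{n+1}>\beta_n$. Let $u$ be continuous, with $u(0)=0$ and slope $\gamma_k$ on $[d_{k-1},d_k)$. On $I_k$, the function
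\[
z\mapsto u(z)+\sum_j\delta_j(T_j-z)_+
\]
has right derivative $u'_+(z)-\beta_k$. This is negative at retained points and positive at ceded points. So $Z^d$ is the only minimizer on $[0,S]$. By \eqref{lay1} and \eqref{abel}, $\R^d$ minimizes $\sum_k\beta_kR_k+u(Z(\R))$ in every state. Any other minimizer has $Z(\R)=Z^d$ and equality in \eqref{abel}. Since all $\delta_k>0$, it has the same tail sums as $\R^d$, and so equals $\R^d$.

\noindent\textbf{Proof of iv.:} The set $\calR$ is convex, closed and uniformly integrable, hence $\sigma(L^1,L^\infty)$-compact by the Dunford--Pettis theorem. By Mazur's theorem, $f$ and $g$ are lower semi-continuous for this topology. Both minima are therefore attained.

Let $\lambda>0$, and let $\R'\in P(\lambda)$ have $g(\R')=c$. Every feasible $\R$ satisfies
\[
f(\R)+\lambda c\ \ge\ f(\R)+\lambda g(\R)\ \ge\ f(\R')+\lambda c .
\]
Thus $\R\in C(c)$ exactly when both inequalities are equalities, that is, when $\R\in P(\lambda)\cap\{g=c\}$.

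For the last claim, $F(b)=\inf\{f:g\le b\}$ is convex, non-increasing, and finite for $b\ge g(\X)$. It has a subgradient $-\lambda^*\le0$ at $c$, so
\[
f(\R)\ge F(g(\R))\ge F(c)-\lambda^*(g(\R)-c)\qquad\text{whenever } g(\R)<\infty .
\]
The value $F(c)$ is attained and $\mathbf 0$ is infeasible, so $F(c)>f(\mathbf 0)$. Then \eqref{dense} rules out $\lambda^*=0$. Hence $f+\lambda^*g\ge F(c)+\lambda^*c$ on $\calR$, and every element of $C(c)$ lies in $P(\lambda^*)\cap\{g=c\}$.
\end{proof}

\begin{Remark}
Parts i.--iii.\ are the new content. Part iv.\ is standard convex duality. It contains Theorem 1 of \citet{SW} for $\beta_i>0$ and any $\rho>-\infty$ that is finite on bounded variables, since $R_i=(X_i-M)_+$ with $M\to\infty$ then gives \eqref{dense}. Some such condition is needed. Take $n=1$, $\beta_1>0$, $X_1$ uniform on $[0,2]$, and $\rho=\E u(\cdot)$, where $u(z)=1-\sqrt{1-z}$ for $z\le1$ and $u(z)=\infty$ otherwise. Then $C(1)=\{(X_1-1)_+\}$. As $u'(1-)=\infty$, this treaty lies in no $P(\lambda)$ with $\lambda>0$.
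\end{Remark}

\begin{Remark}
The dominating treaties used in i.\ and ii.\ do not depend on $f$ or $g$. Both parts therefore hold, with the same proof, under any family of constraints of the stated type. Also, the least root of \eqref{root} is non-decreasing in $x$. So every coordinate of $y^\phi$ is non-decreasing in $x$, and it is $1$-Lipschitz in each $x_i$ because the coordinates sum to $\sum_ix_i$. The usual conditions against moral hazard thus hold at no cost.
\end{Remark}

\section{General Premium Principles}

The next theorem identifies the treaties that cannot be improved for all $n+1$ parties at once.

\begin{theorem}\label{paths}
For every $\R\in\calR$ there is a path $\phi$ with $\R^\phi\preceq\R$. Conversely, if $\R\preceq\R^\phi$ for a path $\phi$, then $\R=\R^\phi$.
\end{theorem}

\begin{proof}
For $x\in[0,\infty)^n$ define the compact set
\[
\Delta(x)=\Big\{y\in[0,\infty)^{n+1}:\ y_i\le x_i\ (i\in N),\ \sum_{i=0}^ny_i=\sum_{i=1}^nx_i\Big\}.
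\]
Let $Y=(Z(\R),R_1,\ldots,R_n)$, so that $Y\in\Delta(\X)$. Enumerate the non-negative rationals as $t_1,t_2,\ldots$, and fix an integer $M\ge1$. We first find a path treaty that almost passes the first $M$ stop-loss comparisons.

Let $\Sigma$ be the simplex of probability vectors $a=(a_{ik})$, indexed by $0\le i\le n$ and $1\le k\le M$. For $a\in\Sigma$ put
\[
v_i^a(y)=\sum_{k=1}^Ma_{ik}(y-t_k)_++\frac{e^{-y}}{M}.
\]
These functions are strictly convex and Lipschitz on $[0,\infty)$. By Lemma \ref{variational}(a), the unique minimizer $Y^a$ of $\sum_iv_i^a(y_i)$ over $\Delta(\X)$ equals $y^{\phi}(\X)$ for a non-random path $\phi$ depending on $a$. In each state, $Y^a$ is the unique minimizer of a jointly continuous function on a fixed compact set, so it is continuous in $a$. Since $0\le Y_i^a\le S$, the functions
\[
G_{ik}(a)=\E(Y_i^a-t_k)_+-\E(Y_i-t_k)_+,\qquad
\eta(a)=\frac1M\sum_{i=0}^n\E\big(e^{-Y_i^a}-e^{-Y_i}\big)
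\]
are continuous on $\Sigma$. Also $|\eta|\le(n+1)/M$. Let
\[
H(a)=a\cdot G(a)+\eta(a)=\sum_{i=0}^n\E\big(v_i^a(Y_i^a)-v_i^a(Y_i)\big).
\]
Comparing the minimizer $Y^a$ with $Y$ and with $Y^b$ gives
\begin{equation}\label{Hineq}
H(a)\le0,\qquad H(a)\le a\cdot G(b)+\eta(b),\qquad a,b\in\Sigma .
\end{equation}

Now let $a$ maximize $H$ on $\Sigma$. Fix $(i,k)$, let $\mathbf e_{ik}$ be the corresponding vertex of $\Sigma$, and let $b=(1-\epsilon)a+\epsilon\,\mathbf e_{ik}$ with $0<\epsilon<1$. By \eqref{Hineq},
\[
b\cdot G(b)+\eta(b)=H(b)\le H(a)\le a\cdot G(b)+\eta(b).
\]
Hence $G_{ik}(b)\le a\cdot G(b)$. Letting $\epsilon\downarrow0$, we get
\[
G_{ik}(a)\le a\cdot G(a)=H(a)-\eta(a)\le\frac{n+1}{M}.
\]
So for each $M$ there is a path $\phi^M$ with
\[
\E\big(y_i^{\phi^M}(\X)-t_k\big)_+\le\E(Y_i-t_k)_++\frac{n+1}{M},\qquad 0\le i\le n,\ k\le M.
\]

By Lemma \ref{compact}, a subsequence of $y^{\phi^M}(\X)$ converges in $L^1$ to $Y'=y^\phi(\X)$ for some path $\phi$. Then $\E(Y_i'-t)_+\le\E(Y_i-t)_+$ for all rational $t\ge0$, and by continuity for all $t\ge0$. In particular $\E Y_i'\le\E Y_i$. Both vectors sum to $S$, so these means are equal. Thus $\R^\phi\preceq\R$.

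For the converse, take the $v_i$ of Lemma \ref{variational}(b). If $\R\preceq\R^\phi$, then $\E\sum_iv_i(Y_i)\le\E\sum_iv_i(y_i^\phi(\X))$. As $y^\phi(\X)$ is the unique minimizer in each state, $Y=y^\phi(\X)$.
\end{proof}

\begin{Example}
Let $\X\in L^2$, $\rho=\Var$, and $f(\R)=\sum_i(\beta_i\E R_i+\theta_i\Var R_i)$ with $\theta_i>0$. Take $\R\in P(\lambda)$, and put $m_i=\E R_i$, $Z=Z(\R)$ and $\mu=\E Z$. Since $\Var W=\min_a\E(W-a)^2$, the treaty $\R$ also minimizes
\[
\R'\mapsto\E\Big(\lambda(Z(\R')-\mu)^2+\sum_i\big(\beta_iR'_i+\theta_i(R'_i-m_i)^2\big)\Big),
\]
and it does so state by state. The first-order conditions give
\[
R_i=X_i\wedge\Big(m_i+\frac{2\lambda(Z-\mu)-\beta_i}{2\theta_i}\Big)_+ .
\]
Under variance premiums the limits of cover are thus piecewise linear in the retention.
\end{Example}

\section{Expected Value Premiums}

For arbitrary $d\in[0,\infty]^n$, say that an ordering $\sigma$ of $N$ \emph{sorts} $d$ if $d_{\sigma(1)}\le\cdots\le d_{\sigma(n)}$. Let $\R^{d,\sigma}$ be the layered treaty obtained by listing the lines in that order. By \eqref{lay2}, its retained total does not depend on $\sigma$, and we still denote it by $Z^d$.

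Fix a vector $m$ with $0\le m_i\le\E X_i$. Write $m(A)=\sum_{i\in A}m_i$ and
\[
\Phi_t(A)=\E(S_A-t)_+-m(A),\qquad A\subseteq N,\ t\ge0 .
\]

\begin{theorem}\label{least}
Let $\calL$ be either the chain of sets $\{k,\ldots,n\}$, $1\le k\le n+1$, which includes $\emptyset$, or the family of all subsets of $N$. Each $\Phi_t$ has a largest maximizer $A_t$ in $\calL$. Put $d_i=\sup\{t\ge0:i\in A_t\}$. Then
\begin{equation}\label{formula}
\E(Z^d-t)_+=\max_{A\in\calL}\big\{\E(S_A-t)_+-m(A)\big\},\qquad t\ge0,
\end{equation}
and $Z^d\cx Z(\R)$ for every $\R\in\calR$ with $\E\R=m$. Moreover:
\begin{enumerate}[label=(\alph*)]
\item If $\calL$ is the chain, then $d\in D$ and $\sum_{j\ge k}\E R_j^d\le\sum_{j\ge k}m_j$ for all $k$.
\item If $\calL$ consists of all subsets, then some convex combination of the treaties $\R^{d,\sigma}$, with $\sigma$ sorting $d$, has mean $m$. Its retained total $Z^d$ is therefore least in the convex order among all treaties with mean $m$.
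\end{enumerate}
\end{theorem}

\begin{proof}
Since $\X\ge0$ and $(\cdot-t)_+$ is convex, $\Phi_t$ is supermodular:
\[
\Phi_t(A\cup B)+\Phi_t(A\cap B)\ge\Phi_t(A)+\Phi_t(B).
\]
The family $\calL$ is closed under unions and intersections. So a union of maximizers is a maximizer, and $A_t$ exists. Also $A_0=N$, because $\Phi_0(A)=\sum_{i\in A}(\E X_i-m_i)$. For $A\subseteq B$, the difference
\[
\Phi_t(B)-\Phi_t(A)=\int_t^\infty\PP(S_A\le z<S_B)\,dz-m(B\setminus A)
\]
is non-increasing in $t$. Hence, for $s<t$,
\[
\Phi_s(A_s\cup A_t)-\Phi_s(A_s)\ge\Phi_s(A_t)-\Phi_s(A_s\cap A_t)\ge\Phi_t(A_t)-\Phi_t(A_s\cap A_t)\ge0 .
\]
This forces $A_t\subseteq A_s$. It follows that $A_t=\{i:d_i>t\}$ whenever $t$ is not one of the $d_i$.

The function $\Psi(t)=\max_{\calL}\Phi_t=\Phi_t(A_t)$ is Lipschitz, and it tends to $\max_{\calL}(-m(A))=0$ as $t\to\infty$. Since $A_t$ is piecewise constant, \eqref{lay2} gives
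\[
\Psi'(t)=-\PP(S_{A_t}>t)=-\PP(Z^d>t)
\]
for almost every $t$. Integrating proves \eqref{formula}.

Let $\E\R=m$. For any $A$ we have $S_A\le Z(\R)+\sum_{i\in A}R_i$, and so
\[
(S_A-t)_+\le(Z(\R)-t)_++\sum_{i\in A}R_i.
\]
Thus $\Psi(t)\le\E(Z(\R)-t)_+$. At $t=0$ both sides equal $\E S-m(N)$. Hence $Z^d\cx Z(\R)$.

\noindent\textbf{Proof of (a):} A member of the chain that contains $i<n$ also contains $i+1$, so $d\in D$. If $d_k=\infty$, then $R_j^d=0$ for all $j\ge k$. Suppose $d_k<\infty$. The ceded points of $[d_k,T_k)$ are exactly the ceded points of $I_k\cup\cdots\cup I_n$. Its retained points are all the retained points that are at least $d_k$, because none of these lies in an $I_j$ with $j<k$. Therefore
\[
(T_k-d_k)_+=\sum_{j\ge k}R_j^d+(Z^d-d_k)_+ .
\]
Take expectations, and use $\E(Z^d-d_k)_+\ge\Phi_{d_k}(\{k,\ldots,n\})$ from \eqref{formula}.

\noindent\textbf{Proof of (b):} The set $\{i:d_i=\infty\}$ maximizes $\Phi_t$ for all large $t$. Letting $t\to\infty$ shows that $m_i=0=R_i^{d,\sigma}$ on this set.

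Now let $t$ be a finite value of $d$, and put $A=\{i:d_i>t\}$ and $B=\{i:d_i=t\}$. By continuity in $t$, both $A$ and $A\cup B$ maximize $\Phi_t$; when $t=0$, use $A\cup B=N=A_0$. For $B'\subseteq B$ define
\[
\nu(B')=\E(S_{A\cup B'}-t)_+-\E(S_A-t)_+ .
\]
Then $\nu$ is supermodular, $\nu(\emptyset)=0$, $m(B')\ge\nu(B')$ for all $B'$, and $m(B)=\nu(B)$. By the theorem of \citet{Shapley} on the core of a convex game, these conditions make $(m_i)_{i\in B}$ a convex combination of the marginal vectors
\[
\big(\nu(B_i\cup\{i\})-\nu(B_i)\big)_{i\in B}.
\]
There is one such vector for each ordering of $B$, and $B_i$ is the set of elements that follow $i$. By the definition of a layered treaty, this vector equals $(\E R_i^{d,\sigma})_{i\in B}$ for every sorting $\sigma$ that induces the given ordering of $B$. Multiplying the weights over the different values $t$ gives the required combination. It retains $Z^d$, because each $\R^{d,\sigma}$ does.
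\end{proof}

\begin{Remark}
For $n=1$, part (b) is the classical optimality of stop-loss. For general $n$ it covers any premium that is a function of $\E\R$, and any constraint on $\E\R$, such as a separate budget for each line. With a cx-monotone risk functional, every such problem reduces to a minimization over the $n$ numbers $m_i$.
\end{Remark}

\section{A Concave Distortion as the Risk Measure}

In this section $f=f_\beta$ and
\[
\rho(Z)=\int_0^\infty w(\PP(Z>t))\,dt,
\]
where $w:[0,1]\to[0,\infty)$ is continuous and concave with $w(0)=0$. We do not require $w$ to be monotone. This covers the spectral risk measures, and also deviation measures such as Gini's. For one risk, such problems are solved layer by layer; see \citet{Assa}. With several risks, the point is to show that the best choices for the different layers fit together into one treaty.

Fix $\lambda>0$. Let $p_k(t)=\PP(T_k>t)$ and $q_k(t)=p_k(t)-p_{k+1}(t)$, and define
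\begin{align*}
h_k(t)&=\lambda w(p_k(t))+\sum_{j<k}\beta_jq_j(t), &&1\le k\le n+1,\\
J_t(y)&=\max_{0\le p\le1}\{\lambda w(p)-yp\}+\sum_{j=1}^n(\beta_j\wedge y)\,q_j(t), &&y\in\mathbb R .
\end{align*}

\begin{theorem}\label{dist}
The value of \eqref{P} is $\int_0^\infty\min_kh_k(t)\,dt$. It is attained by $\R^d$, where
\begin{equation}\label{dk}
d_k=\inf\Big\{t\ge0:\ \inf_{y\ge\beta_k}J_t(y)\le\inf_{y\le\beta_k}J_t(y)\Big\}.
\end{equation}
This vector lies in $D$, and $h_k(t)=\min_lh_l(t)$ for $d_{k-1}<t<d_k$.
\end{theorem}

\begin{proof}
Let $\R$ be any treaty, with $Z=Z(\R)$ and $p(t)=\PP(Z>t)\in[0,p_1(t)]$. We have
\[
\E(T_j-Z)_+=\int_0^\infty\PP(Z\le t<T_j)\,dt\ge\int_0^\infty(p_j(t)-p(t))_+\,dt.
\]
By \eqref{abel}, the objective is at least
\[
\int_0^\infty\Big(\lambda w(p(t))+\sum_j\delta_j(p_j(t)-p(t))_+\Big)dt .
\]
As a function of the number $p(t)$, the integrand is concave on each interval $[p_{k+1}(t),p_k(t)]$, and it equals $h_k(t)$ at $p_k(t)$. So it is at least $\min_kh_k(t)$.

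For $d\in D$ we have $\E R_j^d=\int_{d_j}^\infty q_j(t)\,dt$. By \eqref{lay2}, the objective at $\R^d$ is then $\sum_{k=1}^{n+1}\int_{d_{k-1}}^{d_k}h_k(t)\,dt$. It remains to prove the last sentence of the theorem.

Let $w^*(y)$ denote the maximum in the definition of $J_t$. Concave duality gives $\lambda w(p)=\inf_y\{w^*(y)+yp\}$. Hence $h_k(t)=\inf_yJ_{t,k}(y)$, where
\[
J_{t,k}(y)=w^*(y)+\sum_{j<k}\beta_jq_j(t)+y\sum_{j\ge k}q_j(t).
\]
Let $L_1=(-\infty,\beta_1]$, $L_{n+1}=[\beta_n,\infty)$, and $L_k=[\beta_{k-1},\beta_k]$ otherwise. Then $J_t\le J_{t,k}$, with equality on $L_k$. So $\inf J_t=\min_kh_k(t)\ge0$.

For $y\le y'$, the numbers $b_j=\beta_j\wedge y'-\beta_j\wedge y$ are non-negative and non-decreasing in $j$. With $b_0=0$,
\[
J_t(y')-J_t(y)=w^*(y')-w^*(y)+\sum_j(b_j-b_{j-1})\,p_j(t),
\]
which is non-increasing in $t$. Therefore
\[
\Gamma_k(t):=\inf_{y\ge\beta_k}J_t(y)-\inf_{y\le\beta_k}J_t(y)=\inf_{y'\ge\beta_k}\ \sup_{y\le\beta_k}\big(J_t(y')-J_t(y)\big)
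\]
is non-increasing in $t$. It is also non-decreasing in $k$, so \eqref{dk} defines an element of $D$.

Let $d_{k-1}<t<d_k$. If $k\ge2$, then $\Gamma_{k-1}(t)\le0$, so $\inf J_t=\inf_{y\ge\beta_{k-1}}J_t(y)$. If $k\le n$, then $\Gamma_k(t)>0$, so $\inf J_t<\inf_{y\ge\beta_k}J_t(y)$. Hence
\[
\min_lh_l(t)=\inf J_t=\inf_{L_k}J_t=\inf_{L_k}J_{t,k}\ge h_k(t).\qedhere
\]
\end{proof}

\begin{Remark}
For CVaR at level $\alpha$, put $K=\lambda/(1-\alpha)$, so that $\lambda w(p)=\lambda\wedge Kp$. Then
\[
\min_kh_k(t)=\lambda\wedge\sum_j(\beta_j\wedge K)q_j(t).
\]
The point where these two expressions cross is the common deductible in Theorem 3 of \citet{SW}.
\end{Remark}

\begin{Example}
Let $w(p)=p(1-p)$, so that $\rho(Z)=\frac12\E|Z-Z'|$ for an independent copy $Z'$. Then
\[
h_{k+1}-h_k=q_k\big(\beta_k-\lambda(1-p_k-p_{k+1})\big).
\]
Take two independent standard exponential risks and $\beta=(0.1,0.25)$. Here $p_1(t)=(1+t)e^{-t}$ and $p_2(t)=e^{-t}$. For $\lambda=0.3$, the deductible $d_1\approx1.719$ solves $(2+t)e^{-t}=2/3$, and $d_2=\log6\approx1.792$. For $\lambda=0.5$, the two sign changes occur at about $1.466$ and $0.693$, in the wrong order. So $h_2$ is never the minimum for $t>0$, and $d_1=d_2\approx1.198$ solves $h_1=h_3$. In contrast with \eqref{SWform}, the deductibles can merge as $\lambda$ varies.
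\end{Example}

\section{Quantile-Based Functionals as the Risk Measure}

VaR is not cx-monotone, but it respects the convex order within quantile bands. Fix $0=\alpha_0<\cdots<\alpha_r=1$. Let $Q_Z$ be the left-continuous quantile function of $Z$, and let $V_j$ be uniform on $(\alpha_{j-1},\alpha_j)$. Call $\rho$ \emph{band-monotone} if
\[
Q_{Z'}(V_j)\cx Q_Z(V_j)\ \text{ for all } j\quad\Longrightarrow\quad\rho(Z')\le\rho(Z).
\]
Every cx-monotone functional is band-monotone. So is ${\rm VaR}_{\alpha_j}(Z)=\operatorname{ess\,sup}Q_Z(V_j)$ for $0<j<r$. So is the range value at risk, which averages $Q_Z$ between two of the levels. Sums and maxima preserve the property.

\begin{theorem}\label{bands}
Suppose that the space carries a uniform variable $U$ independent of $\X$. Let $f$ and $g$ be given by \eqref{fg}, with cx-monotone $\pi_i$ and band-monotone $\rho$. Assume that these are lower semi-continuous for convergence in distribution on $\{0\le W\le X_i\}$ and $\{0\le W\le S\}$, respectively. Then $P(\lambda)$, and $C(c)$ when \eqref{C} is feasible, each contain a treaty
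\[
\sum_{j=1}^r\mathbf 1_{B_j}\R^{\phi^j},
\]
where the $B_j$ partition $\Omega$ and $\PP(B_j)=\alpha_j-\alpha_{j-1}$. If $f=f_\beta$, the same holds with layered treaties $\R^{d^j}$, $d^j\in D$, in place of the path treaties.
\end{theorem}

\begin{proof}
Existence follows as in \citet{AAG}. Along a minimizing sequence $\R^k$, the laws of $(\X,\R^k)$ are tight. A subsequential limit has the law of $\X$ as its first marginal, and it is carried by the closed set $\{(x,y):0\le y\le x\}$. By the transfer theorem \citep[Theorem 6.10]{Kallenberg}, it is the law of $(\X,\R)$ for some measurable function $\R$ of $(\X,U)$. The means converge by uniform integrability, so lower semi-continuity makes $\R$ optimal.

Let $Z=Z(\R)$. The space is atomless, so $Z=Q_Z(V)$ for some uniform $V$ \citep[Appendix A.3]{FS}. Put $B_j=\{\alpha_{j-1}<V\le\alpha_j\}$. Apply Theorem \ref{paths} under each measure $\PP(\cdot\mid B_j)$, and let $\R'$ equal the resulting path treaty on $B_j$. The convex order is preserved by mixing, so $R'_i\cx R_i$ and $f(\R')\le f(\R)$. If $f=f_\beta$, use Theorem \ref{least}(a) instead, which again gives $f(\R')\le f(\R)$.

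In both cases $Z'=Z(\R')$ is below $Z$ in the convex order conditionally on each $B_j$. On $B_j$ it therefore takes values in $[Q_Z(\alpha_{j-1}),Q_Z(\alpha_j)]$, where we set $Q_Z(0)=0$ and $Q_Z(1)=\infty$. These intervals are ordered, so the law of $Z'$ given $B_j$ is that of $Q_{Z'}(V_j)$. Band-monotonicity gives $\rho(Z')\le\rho(Z)$, and $\R'$ is optimal.
\end{proof}

\section{Conclusion}

The treaty \eqref{SWform} owes its form to the convex order and to linear pricing. Within the cx-monotone class, the risk functional affects only the $n$ deductibles. For general premium principles that respect the convex order, the deductibles give way to a monotone path. In both settings the optimal treaty can be chosen deterministic and monotone, and the class of candidates is the smallest possible.

Two tasks remain. Outside the cases computed above, the best deductibles or path must still be found by optimizing within the class. Also, Theorem \ref{bands} gives the treaty on each band but does not identify the events $B_j$, which \citet{SW} do for a single VaR constraint under expected value premiums.

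\section{Appendix}

\begin{lemma}\label{compact}
Each map $y^\phi$ is continuous. Every sequence of paths $\phi^k$ has a subsequence along which $y^{\phi^k}(\X)\to y^\phi(\X)$ in $L^1$, for some path $\phi$.
\end{lemma}

\begin{proof}
Let $\chi(y)=y/(1+y)$, with $\chi(\infty)=1$. For a path $\phi$, the function
\[
\ell(s)=\frac1{n+1}\sum_{i=0}^n\chi(\phi_i(s))
\]
is continuous, non-decreasing and onto $[0,1]$, and $\phi$ is constant on its level sets. So we may reparametrize $\phi$ to have $\ell(s)=s$. This changes neither the range of $\phi$ nor $y^\phi$, and it makes each $\chi\circ\phi_i$ Lipschitz with constant $n+1$. By the Arzel\`a--Ascoli theorem, a subsequence of the reparametrized paths satisfies $\chi\circ\phi_i^k\to\chi\circ\phi_i$ uniformly for all $i$, where $\phi$ is a path.

Let $x^k\to x$, and let $\tau_k$ solve \eqref{root} for $(\phi^k,x^k)$. Along any subsequence with $\tau_k\to\tau$, we have $\phi^k(\tau_k)\to\phi(\tau)$ in $[0,\infty]^{n+1}$. Thus $\tau$ solves \eqref{root} for $(\phi,x)$, and $y^{\phi^k}(x^k)\to y^\phi(x)$ along that subsequence. The limit does not depend on $\tau$, so the whole sequence converges. Taking a constant sequence of paths gives continuity. Taking $x^k=\X(\omega)$ gives pointwise convergence, which is dominated by $S$.
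\end{proof}

\begin{lemma}\label{variational}
Say that functions $v_0,\ldots,v_n$ \emph{support} a path $\phi$ if, for every $x$, the point $y^\phi(x)$ is the unique minimizer of $\sum_{i=0}^nv_i(y_i)$ over $\Delta(x)$.
\begin{enumerate}[label=(\alph*)]
\item Any strictly convex Lipschitz functions $v_0,\ldots,v_n$ on $[0,\infty)$ support some path.
\item Every path is supported by non-decreasing, strictly convex, Lipschitz functions.
\end{enumerate}
\end{lemma}

\begin{proof}
Write $v_i'$ for the right derivative. It suffices to have, for each $s\in[0,1]$, a number $p(s)$ such that for all $i$,
\begin{equation}\label{sign}
v_i'(y)<p(s)\ \text{ for } y<\phi_i(s),\qquad v_i'(y)>p(s)\ \text{ for } y>\phi_i(s).
\end{equation}
Indeed, let $\tau$ solve \eqref{root}. By \eqref{sign}, $y_i^\phi(x)$ is the unique minimizer of $v_i(y)-p(\tau)y$, on $[0,x_i]$ when $i\ge1$ and on $[0,\infty)$ when $i=0$. Now sum over $i$, and note that $\sum_iy_i$ is constant on $\Delta(x)$.

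(a) Let $L$ exceed all the Lipschitz constants. Put $p(s)=L(2s-1)$ and
\[
\phi_i(s)=\inf\{y\ge0:v_i'(y)>p(s)\}.
\]
Then $\phi_i$ is non-decreasing, with $\phi_i(0)=0$ and $\phi_i(1)=\infty$. Since $v_i'$ is strictly increasing, \eqref{sign} holds, and $\phi_i(s)=y$ when $p(s)=v_i'(y)$. So $\phi_i$ is onto $[0,\infty]$, and hence continuous.

(b) Put $v_i(y)=\int_0^1(y-\phi_i(s))_+\,ds$. This function is convex, with
\[
v_i'(y)=\max\{s:\phi_i(s)\le y\}\in[0,1].
\]
Continuity of $\phi_i$ gives $\phi_i(v_i'(y))=y$. Hence $v_i'$ is strictly increasing, and \eqref{sign} holds with $p(s)=s$.
\end{proof}

\end{document}
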